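# Sharp Off-duty Bounds for Optimal Sensor Scheduling of Multiple Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors that observe different unstable linear systems and share a channel carrying one packet per slot. Han, Wu, Zhang and Shi bounded the off-duty durations of a schedule that minimizes the average estimation error, and asked for a tighter bound. We determine the best bound asymptotically. Let $r_i$ be the logarithm of the $i$th spectral radius and let $H=\sum_i r_i$. Assume that the spectral radii stay bounded away from one and that the error growth obeys a uniform polynomial-factor estimate. Both conditions hold for systems drawn from any fixed finite list. As $H\to\infty$, every off-duty duration of sensor $i$ in an optimal periodic schedule is at most $1+(6/5+o(1))H/r_i$, and $6/5$ cannot be lowered. When $\max_i r_i=o(H)$, the constant improves to $1$, which cannot be lowered for any network. Both bounds follow from a stronger fact: a periodic schedule that minimizes the average error also minimizes the logarithm of the peak error, up to $o(H)$. We also give an explicit non-asymptotic bound, and show that a periodic optimum exists when some systems are stable.

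## 1 Introduction

Remote estimation over a wireless network usually involves more sensors than the channel can serve at once. When the sensors watch different unstable processes, a slot granted to one of them lets the errors of all the others grow. The scheduler must therefore decide how long each process can be left unattended. The time between two consecutive transmissions of a sensor is called an off-duty duration.

For the average error criterion, the two-sensor problem was solved by Shi and Zhang [2012]. Han et al. [2017] treated any number of sensors. Their main theorem gives numbers $\Delta_i^{\max}$ such that, under any optimal schedule, off-duty durations of sensor $i$ longer than $\Delta_i^{\max}$ have zero density in time. This reduces the problem to a finite Markov decision process (MDP) and yields a periodic optimum. Their proof exchanges a single transmission. The resulting bound is at least $3n-2$ and is driven by the most unstable process, and they left a tighter bound as an open problem.

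A finite-state reduction for unequal packet lengths was obtained by Wu et al. [2016]. Optimal cyclic schedules also appear in machine maintenance [Anily et al., 1998; Anily and Bramel, 2000] and in age-of-information scheduling [Jhunjhunwala and Moharir, 2018; Tripathi and Modiano, 2019]. We are not aware of a sharp off-duty bound for the estimation problem in this literature.

A second line of work concerns deadlines. Pinwheel scheduling asks whether prescribed off-duty bounds can be met, and bamboo garden trimming minimizes the largest weighted duration. Kawamura [2026] proved the density threshold $5/6$ for the former. Gąsieniec et al. [2024] showed that the threshold tends to one when all deadlines are long.

These results construct some schedule with short durations, so they bound the optimal average error. They do not bound the durations of an average-optimal schedule, which might accept a large error once in a very long period. The elementary estimate "peak $\le$ period $\times$ average" does not settle the matter. The MDP has at least $n!$ states, while the optimal average is only $e^{O(n)}$ when the spectral radii are bounded.

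In this work we rule out such rare peaks. Our contributions are the following.

1. For uniformly regular unstable processes (Definition 1) and $H\to\infty$, every optimal periodic schedule minimizes the largest weighted age up to $o(H)$ (Theorem 1). The spectral radii may be equal, or arbitrarily far apart.
2. Under the same assumptions, the off-duty durations are at most $1+(6/5+o(1))H/r_i$, and at most $(1+o(1))H/r_i$ when $\max_j r_j=o(H)$. Both constants are optimal.
3. We give an explicit bound for every network without stable processes (Proposition 2). Our proof of periodicity (Proposition 1) also covers stable processes.

Section 2 sets up the problem. Section 3 proves the bounds, and Section 4 shows that they are tight. Section 5 discusses stable systems, and Section 6 concludes.

*Notations:* $\mathbb Z_+$ is the set of nonnegative integers, $\rho(\cdot)$ is the spectral radius, and logarithms are natural. The $i$th entry of a vector $\nu$ is $\nu[i]$. Inequalities between vectors hold entrywise.

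## 2 Problem Setup

### 2.1 System Model

We use the model of Han et al. [2017]. For $i\in\mathcal Q=\{1,\dots,n\}$, with $n\ge2$,

$$
\boldsymbol x^i_{k+1}=\boldsymbol A_i\boldsymbol x^i_k+\boldsymbol w^i_k,\qquad
\boldsymbol y^i_k=\boldsymbol C_i\boldsymbol x^i_k+\boldsymbol v^i_k .
$$

The noises are independent, white and Gaussian, with covariances $\boldsymbol Q_i\ge0$ and $\boldsymbol R_i>0$. The pair $(\boldsymbol A_i,\sqrt{\boldsymbol Q_i})$ is controllable and $(\boldsymbol A_i,\boldsymbol C_i)$ is observable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\boldsymbol P_i$. A schedule $\theta$ selects one sensor $s_k\in\mathcal Q$ to send its estimate at time $k$.

The *age* $\nu_k[i]$ is the time since the last transmission of sensor $i$, and it is zero if $s_k=i$. An off-duty duration $d$ thus produces the ages $0,\dots,d-1$. With $h_i(\boldsymbol X)=\boldsymbol A_i\boldsymbol X\boldsymbol A_i^\top+\boldsymbol Q_i$, the remote error covariance at age $a$ is $h_i^a(\boldsymbol P_i)$. Put

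$$
f_i(a)=\operatorname{Tr}[h_i^a(\boldsymbol P_i)],\qquad c(\nu)=\sum_{i\in\mathcal Q}f_i(\nu[i]).
$$

Each $f_i$ is positive. It is nondecreasing because $\boldsymbol P_i\le h_i(\boldsymbol P_i)$.

**Problem 1.** Minimize over all schedules

$$
J(\theta)=\limsup_{T\to\infty}\frac1T W(\theta,T),\qquad W(\theta,T)=\sum_{k=0}^{T-1}c(\nu_k).
$$

The optimal value is denoted by $J^*$. The cost $J(\theta)$ does not depend on the initial ages.

### 2.2 Walks and Growth Rates

A *state* is a vector of ages. A *step* resets one age to zero and increases the others by one. In proofs we also allow *idle* steps, which increase every age. A *walk* of length $L$ is a sequence of states $\nu_0,\dots,\nu_L$ joined by steps, and its cost is $\sum_{t<L}c(\nu_t)$.

A *cycle* is a closed walk of positive length without idle steps. Every sensor transmits on it, so it is determined by its steps. A cycle is *optimal* if its mean cost is $J^*$.

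Applying the same steps to two ordered states preserves their order, and replacing an idle step by a transmission can only lower ages. We refer to these facts as *monotonicity*. By repeating a walk indefinitely with its idle steps filled, we obtain

$$
\nu_L\le\nu_0\quad\Longrightarrow\quad\sum_{t<L}c(\nu_t)\ge LJ^*. \tag{1}
$$

For unstable processes, write

$$
r_i=\log\rho(\boldsymbol A_i),\qquad H=\sum_i r_i,\qquad r_{\max}=\max_i r_i .
$$

**Definition 1.** For $\kappa\ge1$, process $i$ is *$\kappa$-regular* if $r_i\ge1/\kappa$ and

$$
|\log f_i(a)-2r_ia|\le\kappa\log(2+r_ia)\qquad\text{for all }a\in\mathbb Z_+. \tag{2}
$$

**Lemma 1.** *If $\rho(\boldsymbol A_i)\ge1$, then $f_i$ is unbounded. If $\rho(\boldsymbol A_i)>1$, then process $i$ is $\kappa$-regular for some $\kappa$.*

**Proof.** Let $\rho=\rho(\boldsymbol A_i)$, and let $\boldsymbol u$ be a unit left eigenvector for an eigenvalue of modulus $\rho$. Controllability gives $\boldsymbol u^*\boldsymbol Q_i\boldsymbol u>0$, and

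$$
f_i(a)\ge \boldsymbol u^*\boldsymbol Q_i\boldsymbol u\sum_{t<a}\rho^{2t}.
$$

For $\rho>1$, the Jordan form bounds $f_i(a)$ above by a polynomial in $a$ times $\rho^{2a}$. Together with $f_i(0)>0$, these estimates prove both claims. ∎

One $\kappa$ therefore serves any finite list of unstable systems, with any number of copies of each. One $\kappa$ can also serve unbounded spectral radii. For the scalar system with $A=e^r$ and $C=Q=R=1$, the Riccati equation reads $P=(A^2P+1)/(A^2P+2)$. Hence $1/2\le P<1$ and

$$
P\le f(a)e^{-2ra}\le P+(e^{2r}-1)^{-1}. \tag{3}
$$

All such systems with $r\ge1$ share a value of $\kappa$. Moreover, $f(a)=(1+o(1))e^{2ra}$ uniformly in $a$ as $r\to\infty$.

## 3 Optimal Sensor Schedule

### 3.1 Periodicity

We first identify the quantity to be bounded. Let $J^*_{-i}$ be the optimal value of the network with process $i$ deleted. The best cost of a schedule that abandons a sensor is

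$$
J_{\rm out}=\min_i\Big\{\lim_{a\to\infty}f_i(a)+J^*_{-i}\Big\}.
$$

By Lemma 1, $J_{\rm out}=\infty$ if no process is stable. For unstable processes, part (i) below is due to Han et al. [2017], and the works cited in Section 1 contain versions for other age costs. Our proof uses the standard decomposition of a walk into cycles and allows bounded $f_i$.

**Proposition 1.** *For arbitrary spectral radii, the following hold.*

*(i) Problem 1 has a periodic optimal solution.*

*(ii) If $J^*<J_{\rm out}$, then the set of states lying on optimal cycles is finite and nonempty. Every optimal schedule spends a vanishing fraction of time outside this set.*

**Proof.** We prove (i) by induction on $n$, together with the following claim: for every $\gamma<J^*$, all walks of length $T$ without idle steps cost at least $\gamma T-O(1)$. Both statements are immediate for one sensor.

Fix $0<\gamma<J_{\rm out}$. Consider a walk of length $L$ without idle steps in which sensor $i$ never transmits. It costs at least $\sum_{a<L}f_i(a)$ plus the cost of a walk of the other sensors. By induction, we can fix $L$ so large that every such walk, for every $i$, costs at least $\gamma L$.

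Now take a walk without idle steps whose states $\nu_1,\dots,\nu_T$ are distinct, and cut it into blocks of $L$ steps. At most $L^n$ blocks end in a state with all ages below $L$. Every other full block misses a sensor. The walk therefore costs at least

$$
\gamma\,(T-L^{n+1}-L). \tag{4}
$$

Let $J_{\rm cyc}$ be the infimum of the mean costs of cycles. Erasing loops splits any walk without idle steps into simple cycles and one walk with distinct states. By (4), its cost is at least $\min\{J_{\rm cyc},\gamma\}T-O(1)$. Since $J^*\le J_{\rm cyc}$ and $J^*\le J_{\rm out}$, this proves the claim and shows that $J^*=\min\{J_{\rm cyc},J_{\rm out}\}$.

If $J^*=J_{\rm out}$, abandon the minimizing sensor and use a periodic optimum for the others.

Otherwise, choose $J^*<\gamma'<\gamma<J_{\rm out}$. By (4), simple cycles of mean at most $\gamma'$ have bounded length, so there are finitely many of them. Thus $J_{\rm cyc}$ is attained. There is also $\delta\in(0,\gamma-J^*]$ such that every nonoptimal simple cycle has mean at least $J^*+\delta$. An optimal cycle splits into optimal simple cycles, which gives the finiteness in (ii).

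Finally, let $N(T)$ count the times $k<T$ at which $\nu_k$ lies on no optimal cycle. Erasing loops gives

$$
W(\theta,T)\ge J^*T+\delta N(T)-O(1).
$$

Hence $N(T)=o(T)$ whenever $\theta$ is optimal. ∎

For a network without stable processes, define

$$
\Delta_i^*=1+\max\{\nu[i]:\ \nu\text{ lies on an optimal cycle}\}.
$$

This is the longest off-duty duration of sensor $i$ in an optimal periodic schedule. By Proposition 1(ii), any optimal schedule, periodic or not, has only $o(T)$ longer durations up to time $T$. No smaller integer has this property. Thus $\Delta_i^*$ is exactly the smallest integer that can replace $\Delta_i^{\max}$ in Theorem 1 of Han et al. [2017].

### 3.2 Sharp Bound on the Off-duty Duration

Suppose that all processes are unstable. The *height* of a cycle is the largest value of $r_i\nu[i]$ over its states and sensors. By (2), the height is approximately half the logarithm of the peak error.

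Let $\beta^*$ be the smallest height of any cycle. The largest height of an optimal cycle is

$$
\hat\beta=\max_i r_i(\Delta_i^*-1),
$$

so that $\hat\beta\ge\beta^*$. We bound $\beta^*$ using two published results.

- **Kawamura [2026, Theorem 1].** If positive integers $d_i$ satisfy $\sum_i1/d_i\le5/6$, then some schedule serves each sensor $i$ in every $d_i$ consecutive slots. The proof is computer-assisted.
- **Gąsieniec et al. [2024, Section 4].** There is an absolute constant $c_0$ such that, for any positive rates $r_i$ with sum $H$, some schedule serves each sensor $i$ at intervals of at most $(H+c_0\sqrt{Hr_{\max}})/r_i$.

**Lemma 2.** $H/2\le\beta^*\le\min\{6H/5,\ H+c_0\sqrt{Hr_{\max}}\}$.

**Proof.** Consider a cycle of height $\beta$. Every age is positive at some time, so $\beta\ge r_{\max}$. Sensor $i$ uses at least a fraction $r_i/(\beta+r_i)$ of the steps. Summing over $i$ gives $H\le\beta+r_{\max}\le2\beta$.

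For the upper bounds, apply the first cited result with $d_i=\lfloor6H/(5r_i)\rfloor+1$, and apply the second directly. A schedule with bounded ages repeats a state and hence contains a cycle. ∎

Our main result says that the average-optimal cycles essentially attain $\beta^*$.

**Theorem 1 (Sharp off-duty bound).** *Fix $\kappa\ge1$. Uniformly over all networks of $n\ge2$ processes that are $\kappa$-regular, as $H\to\infty$,*

$$
\hat\beta=\beta^*+o(H)=\tfrac12\log J^*+o(H), \tag{5}
$$

*and*

$$
\hat\beta\le\beta^*+O\big(r_{\max}+(H\log H)^{2/3}\big). \tag{6}
$$

*Consequently, every sensor $i$ satisfies*

$$
\Delta_i^*\le1+\Big(\frac65+o(1)\Big)\frac{H}{r_i} \tag{7}
$$

*and*

$$
\Delta_i^*\le1+\frac{H+O\big(\sqrt{Hr_{\max}}+(H\log H)^{2/3}\big)}{r_i}. \tag{8}
$$

*The implied constants and the rates of convergence depend only on $\kappa$.*

The proof occupies the rest of this section. A large peak on an optimal cycle has to be offset by many quiet moments. If two of them are similar, the part of the cycle between them can be closed into a new periodic schedule, which cannot cost less than $J^*$. Section 3.3 makes this quantitative, and Section 3.4 constructs the closing walks.

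### 3.3 From the Average to the Peak

Fix an optimal cycle, extended periodically to states $\nu_k$, $k\in\mathbb Z$. Define a periodic sequence $S_k$ by

$$
S_{k+1}-S_k=c(\nu_k)-J^* .
$$

Given an integer $T\ge1$, call a time $k$ *calm* if $S_{k+T}\le S_k$. For calm $k$,

$$
\sum_{t=k}^{k+T-1}c(\nu_t)\le TJ^*. \tag{9}
$$

Controlling such partial sums by closing orbit segments is a familiar idea in ergodic optimization; see Jenkinson [2019]. The next lemma needs a closing walk only between times that have the same label.

**Lemma 3.** *Give each calm time one of $K$ labels. Suppose that, whenever calm times $k,k'$ have the same label, some walk of cost at most $\Gamma$ leads from $\nu_{k'}$ to a state $\le\nu_t$, for some $t\in[k,k+T)$. Then*

$$
\max_k c(\nu_k)\le(K+1)\big(\Gamma+(T+1)J^*\big).
$$

**Proof.** Take calm times $k,k'$ with the same label, and let $t$ be as in the hypothesis. Adding a multiple of the period to $k'$ changes neither $\nu_{k'}$ nor $S_{k'}$, so assume $k'\ge t$. Follow the cycle from $t$ to $k'$ and append the given walk. By (1),

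$$
S_{k'}-S_t+\Gamma\ge0 .
$$

The sequence $S$ falls by at most $J^*$ per step, so $S_t\ge S_k-TJ^*$. Therefore $S_k-S_{k'}\le\Gamma+TJ^*$. The values of $S$ at calm times with a given label thus lie in an interval of length $\Gamma+TJ^*$.

Let $m$ minimize $S$, and take any $\xi\in[S_m+TJ^*,\max S]$. Let $k$ be the last time before $m$ with $S_k\ge\xi$. The bound on the rate of descent gives $m-k\ge T$ and $S_k<\xi+J^*$. Hence $S_{k+T}<\xi\le S_k$, so $k$ is calm.

The range of $\xi$ is therefore covered by $K$ intervals of length $\Gamma+(T+1)J^*$. It follows that

$$
\max S-\min S\le TJ^*+K\big(\Gamma+(T+1)J^*\big).
$$

Since $c(\nu_k)\le J^*+\max S-\min S$, the lemma follows. ∎

A single label already gives a computable bound. One may take $\bar J$ below to be the cost of round robin or of any other schedule with finite cost.

**Proposition 2.** *Suppose that $\rho(\boldsymbol A_i)\ge1$ for all $i$, and let $J^*\le\bar J<\infty$. Choose $T$ with $\sum_{a<T}f_i(a)>T\bar J$ for all $i$, and put $\alpha_i=\max\{a:f_i(a)\le T\bar J\}$. Then*

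$$
f_i(\Delta_i^*-1)\le2T\sum_{j}f_j(2\alpha_j)+2(T+1)\bar J\qquad\text{for all }i.
$$

**Proof.** Let $k,k'$ be calm. By (9), $\nu_{k'}[i]\le\alpha_i$, and $\nu_t[i]\le\alpha_i$ for $k\le t<k+T$. Also, every sensor occurs among $s_{k+1},\dots,s_{k+T-1}$, since otherwise its cost alone would violate (9).

Apply these $T-1$ steps starting from $\nu_{k'}$. The walk ends at $\nu_{k+T-1}$, and the age of sensor $i$ never exceeds $2\alpha_i$. Now use Lemma 3 with $K=1$ and $\Gamma=T\sum_jf_j(2\alpha_j)$. ∎

This closing walk can double the ages. To prove Theorem 1 we need one that increases them only by a factor close to one.

### 3.4 Reconnecting Two Similar States

This subsection is purely combinatorial. Fix $\varepsilon\in(0,1)$ and positive *allowances* $\tau_i$ with

$$
\sum_i1/\tau_i\le4,
$$

and put $D=\lfloor\max_i\tau_i\rfloor+1$. A walk is *$\lambda$-admissible* if all its states satisfy $\nu[i]\le\lambda\tau_i$ for every $i$. A *stretch* is a $1$-admissible walk without idle steps. In a stretch, every sensor transmits within any $D$ consecutive steps.

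The first task is to create one spare slot. Simply inserting an idle step delays every sensor by one, which is too expensive when some allowance is small. In that case we replay a short block and take the spare slot from a sensor with a large allowance.

The division into three size classes with a light middle class comes from the approximation schemes of Kleinberg and Immorlica [2018] and Kleinberg and Mishra [2026]. Here the sensors in the fastest class must suffer no delay at all.

**Lemma 4 (Spare slot).** *For each $\delta\in(0,1)$ there is $D_0=D_0(\varepsilon,\delta)$ with the following property. Let $\nu_0,\dots,\nu_{2D}$ be a stretch, and suppose that either*

*(a) $\lambda\ge1+1/\min_i\tau_i$, or*

*(b) $\lambda\ge1+\varepsilon$, $n\ge\delta D$ and $D\ge D_0$.*

*Then some $\lambda$-admissible walk of length at most $3D$ leads from $\nu_0$ to $\nu_{2D}$ and contains an idle step.*

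**Proof.** In case (a), take an idle step and then the $2D$ steps of the stretch. Each age rises by at most one, and the difference disappears when the sensor transmits. We now treat case (b).

*Step 1: three classes.* Put $\sigma=\delta/8$, $\eta=\sigma\varepsilon/2$ and $M=\lceil4/\eta\rceil$. Starting from $z_0=\lceil1/\varepsilon\rceil$, define

$$
K_m=(z_m+1)^{4z_m},\qquad L_m=\lceil(K_m+1)/\sigma\rceil,\qquad z_{m+1}=\lceil L_m/\varepsilon\rceil .
$$

Set $D_0=\lceil8z_M/\delta\rceil$. Since $\sum_i1/\tau_i\le4$, some $m<M$ satisfies

$$
\sum_{i:\ z_m<\tau_i\le z_{m+1}}\frac1{\tau_i}\le\eta. \tag{10}
$$

Call a sensor *fast* if $\tau_i\le z_m$ and *slow* if $\tau_i>z_{m+1}$. A step is slow if a slow sensor transmits in it.

There are at most $4z_m$ fast sensors, so their ages take at most $K_m$ joint values in the stretch. At most $4z_{m+1}\le n/2$ sensors are not slow. Hence at least $n/2\ge\delta D/2$ of the first $D$ steps are slow.

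*Step 2: a block to replay.* Since $D\ge L_m$, the first $D$ steps can be covered by at most $2D/L_m$ blocks of $L_m$ consecutive steps, each lying among these $D$ steps. One such block, say steps $t_0+1,\dots,t_0+L_m$, contains at least $\delta L_m/4=2\sigma L_m$ slow steps.

We apply the usual rising-sun argument to this block. For $t_0\le t\le t_0+L_m$, let $Z(t)$ be the number of slow steps in $(t_0,t]$ minus $\sigma(t-t_0)$. Then $Z(t_0)=0$ and $Z(t_0+L_m)\ge K_m+1$, and every increment of $Z$ is less than one.

For $j=0,\dots,K_m$, let $u_j$ be the last time at which $Z\le j$. We have $j-1<Z(u_j)\le j$, so these $K_m+1$ times are distinct. At two of them, $u<v$, the fast sensors have the same ages. Put $L=v-u\le L_m$. Since $Z(t)>Z(u)$ at all later times $t$ in the block,

$$
\text{steps }u+1,\dots,u+p\text{ include more than }\sigma p\text{ slow steps}\qquad(1\le p\le L). \tag{11}
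$$

*Step 3: the modified copy.* Call a sensor *urgent* if $z_m<\tau_i\le L/\varepsilon$. Urgent sensors belong to the middle class in (10). List them in nondecreasing order of allowance.

Suppose that $i$ is the $q$th urgent sensor, and put $p_i=\lfloor\varepsilon\tau_i\rfloor\le L$. Since $\varepsilon\tau_i\ge1$, inequality (10) gives

$$
q\le\eta\tau_i=\sigma\varepsilon\tau_i/2\le\sigma p_i. \tag{12}
$$

Copy steps $u+1,\dots,v$. In the copy, give the $q$th slow step to the $q$th urgent sensor, and make the remaining slow steps idle. By (11) and (12), urgent sensor $i$ receives its extra transmission within the first $p_i$ steps of the copy. There are at most $\sigma L$ urgent sensors and more than $\sigma L$ slow steps, so at least one step becomes idle.

Our walk consists of steps $1,\dots,v$, then the modified copy, and then steps $v+1,\dots,2D$.

*Step 4: admissibility.* We check the three kinds of sensors.

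- A fast sensor has equal ages at $u$ and $v$. During the copy it repeats its ages from the original block, and it finishes the copy with age $\nu_v[i]$.
- An urgent sensor has age at most $\tau_i+p_i\le(1+\varepsilon)\tau_i$ before its extra transmission. From then on, its age after $p$ steps of the copy is at most $\nu_{u+p}[i]$. In particular, it finishes the copy with age at most $\nu_v[i]$.
- Every other sensor has $L<\varepsilon\tau_i$. Its age is at most $\nu_v[i]+L$ during the copy, and at most $L$ above its original age afterwards.

The walk is therefore $(1+\varepsilon)$-admissible. Since $v\le D$, its last part has at least $D$ steps. Every sensor transmits in that part, so the walk ends at $\nu_{2D}$. Its length is $2D+L\le3D$. ∎

One spare slot lets two sensors with equal allowances exchange roles. For a permutation $\pi$ of $\mathcal Q$, write $\nu^\pi[i]=\nu[\pi(i)]$.

**Lemma 5 (Reconnection).** *Let $\nu_0,\dots,\nu_{2nD}$ be a stretch, and let $\lambda\ge1+\varepsilon$. Suppose that a permutation $\pi$ and a state $\mu$ satisfy*

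$$
\tau_{\pi(i)}=\tau_i,\qquad \mu[i]\le\nu_0[\pi(i)]+\varepsilon\tau_i\qquad\text{for all }i.
$$

*Assume that $\pi$ is the identity, or that condition (a) or (b) of Lemma 4 holds. Then some $\lambda$-admissible walk of length at most $3nD$ leads from $\mu$ to a state $\le\nu_t$, for some $t<2nD$.*

**Proof.** For $D$ steps, let sensor $i$ transmit whenever $\pi(i)$ does in the stretch. This walk is $(1+\varepsilon)$-admissible and ends at $\nu_D^\pi$. If $\pi$ is the identity, we are done.

Let $\omega$ be the transposition of two sensors $i,j$ with $\tau_i=\tau_j$. Take the walk from $\nu_t$ to $\nu_{t+2D}$ given by Lemma 4. Let $\zeta$ be the state just before an idle step, and name the two sensors so that $\zeta[i]\le\zeta[j]$.

Let $j$ transmit in place of that idle step. The new ages of $i$ and $j$ are $\zeta[i]+1\le\zeta[j]+1$ and $0$. The new state is thus at most $(\zeta+\mathbf 1)^\omega$. Perform the remaining steps with $i$ and $j$ exchanged. By monotonicity, we obtain a $\lambda$-admissible walk from $\nu_t$ to a state $\le\nu_{t+2D}^\omega$.

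After relabeling by any permutation $\pi'$ that preserves allowances, this walk leads from any state $\le\nu_t^{\pi'}$ to a state $\le\nu_{t+2D}^{\omega\pi'}$. At most $n-1$ such transpositions reduce $\pi$ to the identity. The final index is at most $D+2D(n-1)<2nD$, and the total length is at most $3nD$. ∎

### 3.5 Proof of Theorem 1

All implied constants depend only on $\kappa$, and $H$ is large. Note that $n\le\kappa H$. We shall use the following consequence of (2): for $Y\ge2$,

$$
\log f_i(a)\le2Y\quad\Longrightarrow\quad r_ia\le Y+O(\log Y). \tag{13}
$$

Indeed, (2) first gives $r_ia=O(Y)$, and substituting this back into (2) gives (13).

*Step 1: calm times start stretches.* Put

$$
b=\max\{\tfrac12\log J^*,\ H/4\}.
$$

On a cycle of height $\beta^*$, every state costs at most $n\,e^{2\beta^*}(2+\beta^*)^\kappa$. By Lemma 2,

$$
b\le\beta^*+O(\log H)\le\tfrac65H+O(\log H). \tag{14}
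$$

Fix any optimal cycle and take $T=\lceil H^3\rceil$. By (9) and (13), there is a number $B=b+O(\log H)$, with $b\le B\le2H$, such that

$$
r_i\nu_t[i]\le B\qquad\text{whenever }k\text{ is calm and }k\le t<k+T.
$$

For $\varepsilon\in(0,1)$, let $\tau_i$ be the smallest integer power of $1+\varepsilon$ that is at least $B/r_i$. Then

$$
\sum_i\frac1{\tau_i}\le\frac HB\le4,\qquad r_i\tau_i\le(1+\varepsilon)B,\qquad \frac n4\le D\le5\kappa H.
$$

In particular $2nD<T$, so every calm time starts a stretch of length $2nD$.

*Step 2: labels.* The *cell* of sensor $i$ at a calm time $k$ is the pair

$$
\big(\tau_i,\ \lfloor\nu_k[i]/(\varepsilon\tau_i)\rfloor\big).
$$

We use two labelings.

- The *named label* records the cell of each sensor. It takes $K\le(1+1/\varepsilon)^n$ values.
- The *anonymous label* records only the number of sensors in each cell. Since $1/\kappa\le r_i\le H$, there are $O(\varepsilon^{-1}\log H)$ distinct allowances and $O(\varepsilon^{-2}\log H)$ cells. Each count lies between $0$ and $n$, so $\log K=O(\varepsilon^{-2}\log^2H)$.

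If calm times $k,k'$ have the same anonymous label, some permutation $\pi$ matches the cell of each sensor $i$ at time $k'$ with the cell of $\pi(i)$ at time $k$. The displayed hypotheses of Lemma 5 then hold for $\mu=\nu_{k'}$ and the stretch starting at $k$. For the named label, we can take $\pi$ to be the identity.

Suppose that Lemma 5 applies with some $\lambda\le6$. Every state $\mu'$ of the connecting walk has $r_i\mu'[i]\le\lambda(1+\varepsilon)B$. By (2), the cost of this walk is at most

$$
\Gamma=\exp\big(2\lambda(1+\varepsilon)B+O(\log H)\big).
$$

Also $J^*\le e^{2B}$. Lemma 3 and (13) now bound the height of the cycle. Since the optimal cycle was arbitrary,

$$
\hat\beta\le\lambda(1+\varepsilon)B+O(\log K+\log H). \tag{15}
$$

*Step 3: proof of (6).* Use anonymous labels and $\lambda=1+\varepsilon+r_{\max}/B\le6$. Condition (a) of Lemma 4 holds, so (15) yields

$$
\hat\beta\le b+O\big(r_{\max}+\varepsilon H+\varepsilon^{-2}\log^2H\big).
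$$

Choosing $\varepsilon=(H^{-1}\log^2H)^{1/3}$ and using (14) proves (6).

*Step 4: proof of (5).* Now fix $\varepsilon$, put $\varepsilon'=\varepsilon/\log(1+1/\varepsilon)$, and take $\lambda=1+\varepsilon$.

If $n\le\varepsilon'H$, use named labels. Then $\log K\le\varepsilon H$, and Lemma 5 applies with the identity permutation.

If $n>\varepsilon'H$, use anonymous labels. We have $n\ge\delta D$ for $\delta=\varepsilon'/(5\kappa)<1$, and $D\ge\varepsilon'H/4$. Once $H$ is large in terms of $\varepsilon$ and $\kappa$, condition (b) of Lemma 4 holds and $\log K\le\varepsilon H$.

In both cases (15) gives $\hat\beta\le b+O(\varepsilon H)$ for all sufficiently large $H$. Since $\varepsilon$ is arbitrary, $\hat\beta\le b+o(H)$. On the other hand, $\hat\beta\ge\beta^*\ge H/2$. Thus $b=\frac12\log J^*$ for large $H$, and (14) gives

$$
\beta^*\le\hat\beta\le\tfrac12\log J^*+o(H)\le\beta^*+o(H).
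$$

This proves (5). Finally, (7) follows from (5) and Lemma 2. Inequality (8) follows from (6), Lemma 2 and $r_{\max}\le\sqrt{Hr_{\max}}$. ∎

## 4 Tightness and Examples

### 4.1 Networks without a Dominant Process

The leading constant in (8) cannot be lowered for any network. When $r_{\max}=o(H)$, the bound also determines how the channel is shared.

**Corollary 1.** *Every network of unstable processes satisfies $\max_ir_i\Delta_i^*\ge H$. Under the assumptions of Theorem 1, suppose also that $r_{\max}=o(H)$. Then the duty cycles $F_i$ of any optimal periodic schedule satisfy*

$$
\sum_i\Big|F_i-\frac{r_i}H\Big|\to0,\qquad\text{and moreover}\qquad\sum_i\Big|\frac1{\Delta_i^*}-\frac{r_i}H\Big|\to0 .
$$

**Proof.** We have $F_i\ge1/\Delta_i^*$ and $\sum_iF_i=1$, which gives the first claim. By (8), there is $\xi\to0$ such that

$$
F_i\ge\frac1{\Delta_i^*}\ge\frac{r_i}{(1+\xi)H}\qquad\text{for all }i.
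$$

The three vectors $(F_i)$, $(1/\Delta_i^*)$ and $(r_i/H)$ all dominate the vector on the right and have sum at most one. Each is therefore within $\ell^1$ distance $\xi$ of it. ∎

**Remark 1.** Let the processes come from a fixed finite list of unstable systems, and let $n\to\infty$. The bound $\Delta_i^{\max}$ of Han et al. [2017] is at least $3n-2$ by definition. If $r_i<r_{\max}$, taking $\ell_2=\ell_3=3n-4$ in their definition and using (2) gives

$$
\Delta_i^{\max}\ge(6-o(1))\,nr_{\max}/r_i .
$$

Our bound is $(1+o(1))H/r_i$. It is asymptotically smaller by a factor of at least $3$ for every sensor, and by at least $6nr_{\max}/H\ge6$ when $r_i<r_{\max}$. The latter factor is large when a few processes are much more unstable than the rest.

### 4.2 The Constant 6/5

The classical infeasible pinwheel instance with deadlines $2$, $3$ and an arbitrary third deadline suggests the following example.

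**Example 1.** Take three scalar systems as in (3), with

$$
(r_1,r_2,r_3)=(3m,2m,1),
$$

and let the integer $m$ tend to infinity. The systems share a value of $\kappa$, and $H=5m+1$.

Suppose that sensor 3 transmits at time $k$ on a cycle. Unless sensor 1 transmits at both $k-1$ and $k+1$, its age is at least $2$ at time $k$ or $k+1$. If it does transmit at both times, sensor 2 has age at least $3$ at time $k+1$. In either case, one of the states $\nu_k,\nu_{k+1}$ costs at least $(1-o(1))e^{12m}$.

On an optimal cycle, such a state occurs within every $\Delta_3^*+1$ consecutive times. Hence

$$
J^*\ge(1-o(1))\frac{e^{12m}}{\Delta_3^*+1}.
$$

Now repeat the word $1,2,1,2,\dots,1,2,1,3$ of length $L=6m-2\lceil\log m\rceil$. Sensor 1 has age at most $1$. Sensor 2 has age $3$ once per period and age at most $2$ otherwise. Therefore

$$
J^*\le\frac{f_2(3)}L+f_1(1)+f_2(2)+f_3(L-1)=(1+o(1))\frac{e^{12m}}{6m}.
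$$

Combining the two estimates gives

$$
\Delta_3^*\ge(6-o(1))m=\Big(\frac65-o(1)\Big)\frac H{r_3}.
$$

Thus the constant in (7) is best possible.

## 5 Discussion on Stable Systems

Han et al. [2017] observed that a stable process may never be worth scheduling, so their finite MDP need not apply. Proposition 1 shows that a periodic optimum still exists, and it gives a dichotomy.

If $J^*=J_{\rm out}$, one stable sensor can be abandoned without loss, and the problem reduces to a smaller network. If $J^*<J_{\rm out}$, every optimal schedule spends all but a vanishing fraction of its time in a finite set of states. We do not obtain a sharp bound on the size of this set when stable or marginally stable processes are present.

## 6 Concluding Remarks

For uniformly regular unstable processes and large $H$, the longest weighted off-duty duration of an average-optimal periodic schedule is asymptotically the smallest that any schedule can achieve. This gives the optimal universal constant $6/5$, and the constant $1$ when no process dominates. In this regime it answers the question of Han et al. [2017].

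Theorem 1 is asymptotic. The error term in (6) has an explicit order, but the thresholds in Lemma 4(b) grow very quickly, so our proof gives only slow convergence in (5) and (7). For a small network, one can use the smaller of the bound from Proposition 2 and the earlier bound $\Delta_i^{\max}$. It remains open whether (5) holds uniformly when spectral radii approach one, and what the true order of $\hat\beta-\beta^*$ is.
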